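\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\EFX}{\mathrm{EFX}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\bfseries Payments Do Not Help Truthful Fair Division\\ When Scales Are Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether payments allow a truthful mechanism to allocate goods more fairly. We prove that they do not, under two scaling assumptions. Each agent's set of possible valuations must be closed under positive scaling, and the fairness requirement must be a condition on the allocation that is unchanged when any one valuation is rescaled. Envy-freeness up to one good, $\EFX$, approximate maximin shares ($\MMS$) and approximate Nash welfare are such requirements. For any number of agents and any closed requirement of this kind on a compact outcome space, a dominant-strategy auction meeting it exists if and only if a dominant-strategy mechanism \emph{without money} does. With finitely many outcomes, this holds separately for deterministic, truthful-in-expectation and universally truthful mechanisms. Impossibility theorems proved without money therefore extend to auctions with no loss.

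We then study agents who privately weight $d$ public additive value functions. For $d=1$, deterministic truthful auctions can guarantee $\MMS$ or $\EFX$ while allocating all goods. We show that this fails at $d=2$, for every number $n\ge2$ of agents. For all $d$ and $n$ we give a deterministic truthful polynomial-time mechanism that is envy-free up to $10d$ goods, and another that guarantees $1/(2d+1)$ of the maximin share. For two agents, no deterministic truthful auction that allocates all goods improves either bound by more than a constant factor in the worst case.
\end{abstract}

\section{Introduction}

Indivisible goods can be divided fairly when the valuations are known. Under additive valuations, for instance, there is always an allocation that is envy-free up to one good ($\EF1$), and one that gives every agent a constant fraction of her maximin share ($\MMS$). Private valuations change the picture. Amanatidis et al.~\cite{ABCM} showed that no deterministic truthful mechanism that divides all the goods between two agents offers either guarantee. Babaioff and Frosh~\cite{BF} recently proved constant upper bounds on the $\MMS$ guarantee of randomized truthful mechanisms. These theorems assume that no money changes hands.

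Payments are the usual remedy for such impossibilities. Barman, Ghalme, Jain, Kulkarni and Narang~\cite{BGJKN} brought them to this problem by studying \emph{fair auctions}. The auctioneer may charge the bidders, and the allocation must be fair with respect to their valuations. They designed truthful fair auctions for $\EF1$, $\MMS$ and Nash social welfare ($\NSW$) in single-parameter environments, where each valuation is a private multiple of one public function.

Each of their auctions computes a fair partition without reading the bids. The bids and payments serve only to assign the parts efficiently. With one parameter this is to be expected, since all agents agree on which partitions are fair. With several parameters the auctioneer has to learn from the bids which allocations are fair, and it is here that payments ought to be useful. Which fairness guarantees do they make possible?

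Our main theorem says that they make no new guarantee possible, as long as the scale of each valuation is private and the guarantee does not depend on these scales. The theorem needs no characterization of truthful mechanisms. It thus applies in settings where none is known, such as three or more additive agents, submodular valuations, chores, and randomized mechanisms.

Its scope should be kept in mind. As in~\cite{BGJKN}, fairness refers to the value of the goods received. The theorem does not concern envy-free pricing or subsidies, where the transfers enter the definition of fairness. Nor does it concern utilitarian welfare, which depends on the scales and for which payments do help.

\subsection{Additional Related Work}

The closest earlier results rule out particular objectives in the presence of payments. Mu'alem and Schapira~\cite{MuS} do so for approximate max-min welfare, and Dobzinski, Oren and Vondr\'ak~\cite{DOV} for approximate Nash welfare. Both apply weak monotonicity to deterministic auctions with two agents and two goods. The known characterizations of two-agent auctions assume that each agent can win any bundle, which is unsuitable for fair division, as observed in~\cite{ABCM}. We are not aware of an earlier general reduction from fair auctions to mechanisms without money. For the latter mechanisms, see~\cite{ABCM,BM,BFM,BF}.

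Money can be approximately replaced by quotas or tokens when many decisions with a known prior are linked~\cite{JS,GBI}. Our setting has one decision, no prior and exact incentive constraints. Cole, Gkatzelis and Goel~\cite{CGG} imitate payments by withholding resources, an idea that reappears in Theorem~\ref{thm:box}. Babaioff, Kleinberg and Slivkins~\cite{BKS} rescale bids at random in order to compute payments. We rescale them in order to remove payments. The estimate behind this is a form of the standard fact that an equal-revenue distribution yields little revenue compared with its mean, a consequence of~\cite{Mye}.

Our envy bound rests on a partition that is balanced for $d$ additive functions at once. Kawase, Roy and Sanpui~\cite{KRS} show that removing $d$ goods from a bundle suffices to eliminate envy under all $d$ functions when there are two bundles. For $n$ bundles they remove $n^2d^2$ goods, and they also allow agent-specific functions. The consensus division theorem of Manurangsi and Suksompong~\cite{MaS} removes $O(\sqrt d)$ goods per function, hence $O(d^{3/2})$ in total. Both works cover rounding errors with a reserve of valuable goods, and so do we.

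\subsection{Our Contributions and Techniques}

\noindent(i) \textbf{Removing payments} (Theorems~\ref{thm:main} and~\ref{thm:box}).
One might try to make an agent indifferent to money by inflating her bid. But this can inflate the prices faced by the others, as it does in a second-price auction. We instead multiply the bids by independent random powers of two, drawn from $L$ consecutive levels. An agent's payments, measured relative to her bid, sum to at most $2$ over all her levels. At a typical choice of levels, payments are therefore negligible for all agents at once, and the outcome is still exactly fair. Compactness turns negligible incentives to lie into none. This argument is nonconstructive, so we also give an explicit randomized reduction for goods. It is exactly truthful in expectation and gives up fairness with probability at most $2n/L$.

\smallskip
\noindent(ii) \textbf{Impossibility results for auctions} (Corollary~\ref{cor:two} and Theorem~\ref{thm:twopar}).
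We obtain the exact optimal envy and $\MMS$ guarantees of deterministic auctions that allocate all goods between two additive agents. We also show that the single-parameter assumption of~\cite{BGJKN} is necessary for exact fairness. For every $n\ge2$, a second parameter rules out deterministic truthful auctions that are $\MMS$, or that are $\EFX$ and allocate all goods.

\smallskip
\noindent(iii) \textbf{Guarantees with $d$ parameters} (Theorems~\ref{thm:ef} and~\ref{thm:mms}).
The loss in envy and in maximin share is at most linear in $d$, whatever the numbers of agents and goods. Part (ii) shows that a linear loss is unavoidable for deterministic auctions that allocate all goods, already with two agents. For envy, we choose units for the $d$ public functions in which a reserve of $O(d)$ goods per bundle covers all rounding errors.

\section{Preliminaries}

An \emph{environment} has agents $[n]$, a compact metric space $X$ of outcomes, and for each agent $i$ a nonempty set $V_i$ of continuous valuations $X\to\R$. We assume throughout that \emph{scales are private}: if $v_i\in V_i$ and $t>0$, then $tv_i\in V_i$. Write $V=\prod_iV_i$.

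In our applications $n\ge2$ and an outcome is an allocation $(A_1,\dots,A_n)$ of disjoint subsets of the goods $[m]$. Agent $i$ values it at $v_i(A_i)$. The allocation is \emph{complete} if the bundles cover $[m]$. A \emph{$d$-parameter environment} is given by public additive functions $w_1,\dots,w_d:2^{[m]}\to\R_{\ge0}$. Agent $i$ has a private vector $\theta_i\in\R_{\ge0}^d$, and
\[
v_i(S)=\sum_{k=1}^d\theta_{ik}\,w_k(S).
\]
The case $d=1$ is the model of~\cite{BGJKN}. Taking $d=m$ and letting $w_k$ be the indicator of good $k$ gives all nonnegative additive valuations.

\subsection{Fairness Notions}

An allocation is $\EF c$ if for all $i,j$ there is a set $R\subseteq A_j$ with $|R|\le c$ and $v_i(A_i)\ge v_i(A_j\setminus R)$. It is $\EFX$ if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$ with $v_i(g)>0$. The maximin share~\cite{Bud} of a valuation $v$ is
\[
\mu(v)=\max_{(P_1,\dots,P_n)}\ \min_j v(P_j),
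\]
where the maximum is over partitions of $[m]$. An allocation is $\alpha$-$\MMS$ if $v_i(A_i)\ge\alpha\,\mu(v_i)$ for all $i$, and $\MMS$ if this holds with $\alpha=1$.

\begin{definition}[Scale-Free Requirement]
A \emph{requirement} $F$ assigns a closed set $F(v)\subseteq X$ of acceptable outcomes to each profile $v\in V$. It is \emph{scale-free} if $F(t_1v_1,\dots,t_nv_n)=F(v)$ for all $t_1,\dots,t_n>0$.
\end{definition}

No regularity of $F$ in $v$ is assumed. All the notions above are scale-free. So are completeness, Pareto efficiency of the allocation, and maximizing $\NSW=(\prod_iv_i(A_i))^{1/n}$ to within a given factor. Any conjunction of these is scale-free as well. Closedness is automatic when $X$ is finite. For lotteries and divisible goods, it holds whenever $F(v)$ is defined by weak inequalities between continuous functions. This covers ex-post guarantees, which restrict the support of a lottery, as well as ex-ante envy-freeness and proportionality.

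\subsection{Mechanism Design Terminology}

An \emph{auction} on a domain $D=\prod_iD_i\subseteq V$ consists of an allocation rule $f:D\to X$ and a payment rule $p:D\to\R^n$. It is \emph{dominant strategy incentive compatible} (DSIC) if
\[
v_i(f(v_i,b_{-i}))-p_i(v_i,b_{-i})\ \ge\ v_i(f(b))-p_i(b)
\qquad\text{for all } i,\ v_i\in D_i,\ b\in D.
\]
Payments may have either sign, and we require neither individual rationality nor budget balance. A \emph{mechanism without money} is an auction with $p\equiv0$. An auction \emph{meets} $F$ if $f(v)\in F(v)$ for every $v\in D$.

Let $O$ be a finite set of outcomes. Taking $X=O$ gives deterministic auctions. Now take $X$ to be the simplex $\Delta(O)$ of lotteries, with expected values and expected payments. Then DSIC means \emph{truthful in expectation}. A \emph{universally truthful} auction is a family $(f_\omega,p_\omega)$ of deterministic DSIC auctions indexed by a random seed $\omega$, such that each $f_\omega(v)$ is measurable in $\omega$. It meets a requirement $F$ on $\Delta(O)$ if the law of $f_\omega(v)$ lies in $F(v)$ for every $v$.

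The \emph{spread} of a valuation $v_i$ is $\max v_i-\min v_i$. For $H\ge1$, let $V_i^H$ be the set of valuations in $V_i$ whose spread is $0$ or lies in $[1,H]$, and let $V^H=\prod_iV_i^H$. Members of $V_i^1$ are called \emph{unit} valuations. To \emph{normalize} a valuation is to divide it by its spread, if this is positive.

\section{Main Results}

\begin{theorem}\label{thm:main}
For every environment and every scale-free requirement $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some DSIC auction on $V$ meets $F$.
\item[(b)] For every $H\ge1$, some DSIC auction on $V^H$ meets $F$.
\item[(c)] Some DSIC mechanism without money on $V$ meets $F$.
\end{enumerate}
In particular, on a finite set of outcomes the equivalence holds for deterministic mechanisms and for mechanisms that are truthful in expectation. On such a set it also holds for universally truthful mechanisms.
\end{theorem}

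By (b), a requirement that cannot be met without money defeats auctions already on some bounded range of scales. The next theorem gives a quantitative bound of this kind.

\begin{theorem}\label{thm:box}
Suppose that goods may be discarded and that all valuations are monotone, with $v_i(\emptyset)=0$. Let $L\ge1$ be an integer, let $H=2^{L-1}$, and let $(f,p)$ be an auction on $V^H$ that is truthful in expectation. Then there is a mechanism without money on $V$ that is truthful in expectation and that, with probability $L/(L+2n)$, returns the outcome of $f$ on a rescaling of the reported profile.

If the auction is individually rational and its payments are nonnegative, the mechanism needs only one sample from $f$ or $L$ evaluations of the expected payments $p$.
\end{theorem}

Theorem~\ref{thm:main} lets us determine the power of fair auctions from results about mechanisms without money. The following corollary is proved in Appendix~\ref{app:two}.

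\begin{corollary}\label{cor:two}
Consider auctions of $m$ goods to two agents with nonnegative additive valuations.
\begin{enumerate}
\item[(i)] A deterministic DSIC auction with complete $\EF c$ allocations exists if and only if $m\le4c$.
\item[(ii)] For $m\ge2$, the best $\MMS$ factor of a deterministic DSIC auction with complete allocations is exactly $1/\lfloor m/2\rfloor$.
\item[(iii)] For $m\ge4$, the best ex-post $\MMS$ factor of an auction that is truthful in expectation is exactly $2/3$.
\end{enumerate}
\end{corollary}

When $d=1$, a fixed partition is $\MMS$ for all profiles, and a fixed partition is $\EFX$ for all profiles; see~\cite{BGJKN}. Neither guarantee survives a second parameter.

\begin{theorem}\label{thm:twopar}
For every $n\ge2$ there is a two-parameter environment in which no deterministic DSIC auction always returns an $\MMS$ allocation, and none always returns a complete $\EFX$ allocation. For every $n\ge3$ and $\varepsilon>0$ there is a two-parameter environment in which no auction that is truthful in expectation is $(9/10+\varepsilon)$-$\MMS$ ex post.
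\end{theorem}

Approximate guarantees do survive. Running times below refer to rational inputs.

\begin{theorem}\label{thm:ef}
In every $d$-parameter environment, one can compute in polynomial time, without the bids, a partition of the goods that is $\EF(10d)$ for every profile and every assignment of its parts to the agents. Hence there is a deterministic polynomial-time DSIC auction with complete $\EF(10d)$ allocations.
\end{theorem}

\begin{theorem}\label{thm:mms}
Every $d$-parameter environment has a deterministic polynomial-time DSIC mechanism without money whose allocations are complete and $\frac1{2d+1}$-$\MMS$.
\end{theorem}

Corollary~\ref{cor:two} with $m=d$ shows that, for deterministic auctions with complete allocations, $10d$ cannot be replaced by anything below $d/4$. For $d\ge2$ it also shows that $1/(2d+1)$ cannot be replaced by anything above $1/\lfloor d/2\rfloor$. These lower bounds use two agents, and we do not claim them for each fixed $n\ge3$.

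\section{Auctions to Mechanisms Without Money}\label{sec:reduction}

In this section we fix an integer $L\ge1$, put $H=2^{L-1}$, and fix a DSIC auction $(f,p)$ on $V^H$. We first show that an agent can pay a significant fraction of her bid at only a few scales.

\begin{lemma}\label{lem:pay}
There is a payment rule $q\ge0$ such that $(f,q)$ is DSIC and, for every agent $i$, unit valuation $v_i$ and bids $b_{-i}$,
\begin{equation}\label{eq:pay}
\sum_{\ell=0}^{L-1}2^{-\ell}\,q_i(2^\ell v_i,b_{-i})\ \le\ 2.
\end{equation}
One may take $q=p$ if every valuation has minimum $0$, the auction is individually rational, and $p\ge0$.
\end{lemma}

\begin{proof}
Fix $i$, $b_{-i}$ and a unit valuation $v_i$, and write $a_\ell=v_i(f(2^\ell v_i,b_{-i}))$. Since $v_i$ does not gain by bidding $b_i'$,
\[
p_i(v_i,b_{-i})-p_i(b_i',b_{-i})\ \le\ a_0-\min v_i\qquad\text{for all } b_i'\in V_i^H.
\]
Thus $p_i(\cdot,b_{-i})$ is bounded below, and we can define
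\[
q_i(b)=p_i(b)-\inf_{b_i'\in V_i^H}p_i(b_i',b_{-i})\ \ge\ 0.
\]
The subtracted term does not depend on the bid of $i$, so $(f,q)$ is DSIC. With $r_\ell=2^{-\ell}q_i(2^\ell v_i,b_{-i})$, the first display gives
\begin{equation}\label{eq:base}
r_0\le a_0-\min v_i.
\end{equation}
Under the additional assumptions of the lemma, \eqref{eq:base} holds for $q=p$ by individual rationality.

For $1\le \ell\le L-1$, the valuation $2^\ell v_i$ does not gain by bidding $2^{\ell-1}v_i$. That is,
$2^\ell a_\ell-2^\ell r_\ell\ge2^\ell a_{\ell-1}-2^{\ell-1}r_{\ell-1}$, or equivalently
\begin{equation}\label{eq:step}
r_\ell-\tfrac12r_{\ell-1}\le a_\ell-a_{\ell-1}.
\end{equation}
Add \eqref{eq:base} and all the inequalities \eqref{eq:step}. As $r_{L-1}\ge0$, we get $\frac12\sum_\ell r_\ell\le a_{L-1}-\min v_i\le1$.
\end{proof}

For $\kappa\in\{0,\dots,L-1\}^n$, define a rule on unit profiles by
\[
f^\kappa(v)=f(2^{\kappa_1}v_1,\dots,2^{\kappa_n}v_n).
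\]
If $f$ meets a scale-free requirement, then so does every $f^\kappa$.

A \emph{grid} is a nonempty finite product set $U=\prod_iU_i\subseteq V^1$. The \emph{regret} of a rule $g:V^1\to X$ on $U$ is
\[
\Reg_U(g)=\sum_{i\in[n]}\ \sum_{v\in U}\ \sum_{v_i'\in U_i}
\max\bigl\{0,\ v_i(g(v_i',v_{-i}))-v_i(g(v))\bigr\}.
\]
A rule is DSIC without money on $V^1$ exactly when its regret is zero on every grid.

\begin{lemma}\label{lem:regret}
Let $\kappa$ be uniformly random, and let $N_U$ be the number of terms in $\Reg_U$. Then $\E_\kappa[\Reg_U(f^\kappa)]\le2N_U/L$.
\end{lemma}

\begin{proof}
Fix a term $(i,v,v_i')$, condition on $\kappa_{-i}$, and put $b_j=2^{\kappa_j}v_j$ for $j\ne i$. In the auction $(f,q)$, the valuation $2^{\kappa_i}v_i$ does not gain by bidding $2^{\kappa_i}v_i'$. Divide this inequality by $2^{\kappa_i}$ and drop the nonnegative payment for the truthful bid. This gives
\[
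v_i(f^\kappa(v_i',v_{-i}))-v_i(f^\kappa(v))\ \le\ 2^{-\kappa_i}q_i(2^{\kappa_i}v_i',b_{-i}).
\]
The right side is nonnegative. By \eqref{eq:pay} applied to $v_i'$, its average over $\kappa_i$ is at most $2/L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) are immediate, so assume (b). It suffices to construct the mechanism on $V^1$. We can then extend it to $V$ by normalizing every report, which changes neither the agents' preferences nor the set $F(v)$.

Let $\mathcal K=\prod_{v\in V^1}F(v)$ be the set of rules on $V^1$ that meet $F$. It is compact in the product topology by Tychonoff's theorem. For each grid $U$, the function $\Reg_U$ is nonnegative and continuous on $\mathcal K$, since it involves finitely many coordinates and the valuations are continuous.

For each $L$, apply Lemma~\ref{lem:regret} to the auction that (b) provides for $H=2^{L-1}$. Some $f^\kappa$ has regret at most $2N_U/L$ on $U$, and $f^\kappa\in\mathcal K$ because $F$ is scale-free. As $L$ is arbitrary, the infimum of $\Reg_U$ on $\mathcal K$ is zero. By compactness, the closed set
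\[
Z_U=\{g\in\mathcal K:\Reg_U(g)=0\}
\]
is nonempty. Any finitely many grids lie in a common grid, and $Z_{U'}\subseteq Z_U$ whenever $U\subseteq U'$. Hence the sets $Z_U$ have the finite intersection property, and some rule $g$ belongs to all of them. This rule meets $F$ and is DSIC without money, which proves (c).

\paragraph{Universal truthfulness.}
Again only (b)$\Rightarrow$(c) needs proof. Let $Y=O^{V^1}$ be the compact Hausdorff space of deterministic rules. Let $\mathcal P$ be the set of Radon probability measures on $Y$ whose marginal at each $v\in V^1$ lies in $F(v)$. The sets $F(v)$ are closed, so $\mathcal P$ is weak-$*$ compact.

Take a universally truthful auction $(f_\omega,p_\omega)$ on $V^H$ that meets $F$, where $H=2^{L-1}$. By the Stone--Weierstrass theorem, every continuous $\xi:Y\to\R$ is a uniform limit of functions of finitely many coordinates. So $\xi(f^\kappa_\omega)$ is measurable in $\omega$ for each $\kappa$. By the Riesz representation theorem, $\xi\mapsto\E_\omega[\xi(f_\omega^\kappa)]$ defines a Radon probability measure $\nu_\kappa$. It lies in $\mathcal P$ because $F$ is scale-free. Applying Lemma~\ref{lem:regret} to each seed and averaging, we find a $\kappa$ with $\int\Reg_U\,d\nu_\kappa\le2N_U/L$.

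Now repeat the compactness argument, with $\mathcal P$ in place of $\mathcal K$ and the continuous function $\nu\mapsto\int\Reg_U\,d\nu$ in place of $\Reg_U$. It yields $\nu\in\mathcal P$ with $\int\Reg_U\,d\nu=0$ for every grid $U$. A continuous nonnegative function with integral zero vanishes on the support of $\nu$. Thus every rule in the support is DSIC without money. The support of a Radon measure has full measure, so drawing a rule from it according to $\nu$ gives the required mechanism. \qed

\section{Proof of Theorem~\ref{thm:box}}

Here the spread of $v_i$ is $v_i([m])$. The mechanism collects the payments $q$ of Lemma~\ref{lem:pay} by lowering a small chance of winning all the goods.

\begin{enumerate}
\item Normalize the reports, obtaining $v_1',\dots,v_n'$. Draw $\kappa$ uniformly from $\{0,\dots,L-1\}^n$ and put $b_i=2^{\kappa_i}v_i'$.
\item With probability $L/(L+2n)$, return a sample from $f(b)$.
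\item Otherwise choose an agent $i$ uniformly and compute $\rho_i=\sum_{\ell=0}^{L-1}2^{-\ell}q_i(2^\ell v_i',b_{-i})$. Give all goods to $i$ with probability $1-\rho_i/2$, and discard them otherwise.
\end{enumerate}

Step 3 is well defined because $0\le\rho_i\le2$. An agent whose valuation is zero has no reason to lie, so consider an agent $i$ whose normalized valuation has $v_i([m])=1$. Fix the other reports and condition on $\kappa_{-i}$. If her normalized report is $v_i'$, her expected value is
\begin{align*}
&\frac1{L+2n}\Bigl(\sum_{\ell}v_i(f(2^\ell v_i',b_{-i}))+2-\rho_i\Bigr)\\
&\qquad=\frac1{L+2n}\Bigl(2+\sum_\ell2^{-\ell}\bigl[\,2^\ell v_i(f(2^\ell v_i',b_{-i}))-q_i(2^\ell v_i',b_{-i})\bigr]\Bigr).
\end{align*}
Each bracket is the utility, in the auction $(f,q)$, of the valuation $2^\ell v_i$ when it bids $2^\ell v_i'$. So $v_i'=v_i$ maximizes every bracket. The last claim of the theorem follows by taking $q=p$. \qed

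\section{Proof of Theorem~\ref{thm:twopar}}

We begin with the second statement. Babaioff and Frosh~\cite[Theorem~1]{BF} construct, for every $n\ge3$ and $\varepsilon>0$, two nonnegative additive valuations with the following property. Even if all types and reports are restricted to these two, no mechanism without money is both truthful in expectation and $(9/10+\varepsilon)$-$\MMS$ ex post. Take these valuations as $w_1$ and $w_2$. An auction for the resulting two-parameter environment would, by Theorem~\ref{thm:main}, give such a mechanism.

For the first statement, let $K=3n^4$. The goods are one \emph{jewel} and $2nK$ \emph{grains}. The function $w_1$ counts grains and $w_2$ is the indicator of the jewel. Say that an agent has \emph{type} $h$ if her parameters are $(1,h)$. By Theorem~\ref{thm:main}, it suffices to rule out mechanisms without money, and we use only integer types in $[0,K]$.

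Suppose that agent $i$ has type $h_i$ and receives $2K+s_i$ grains, so that $\sum_is_i\le0$. Let $u_i=v_i(A_i)-2K$. This is $s_i+h_i$ if she receives the jewel and $s_i$ otherwise. We claim that either fairness requirement implies
\begin{equation}\label{eq:prop}
u_i\ \ge\ h_i/n-1.
\end{equation}
For $\MMS$, the goods can be split into $n$ bundles that are each worth at least $\lfloor2K+h_i/n\rfloor$ to her, since $h_i\le2K$. In a complete $\EFX$ allocation some bundle has at least $2K$ grains, so every agent has value at least $2K-1>K$. Every bundle therefore contains a grain, and $v_i(A_i)\ge v_i(A_j)-1$ for all $j$. Averaging over $j$ gives \eqref{eq:prop}.

Suppose that a deterministic DSIC mechanism without money satisfies \eqref{eq:prop}. Fix the reports of the agents other than $i$, and suppose that type $0$ obtains $s_i\le D$. By truthfulness, every report then obtains $s_i\le D$. By \eqref{eq:prop}, every type $h>n(D+1)$ must receive the jewel. We use this observation twice.

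At the profile $(0,\dots,0)$, inequality \eqref{eq:prop} for the other agents gives $s_1\le n-1$. So, against zeros, agent $1$ receives the jewel both with type $2n^2$ and with type $K$. With type $2n^2$ she has $s_1\ge-2n^2$ by \eqref{eq:prop}. Type $K$ could report $2n^2$, so $s_1\ge-2n^2$ also holds at $(K,0,\dots,0)$.

At that profile, therefore, $s_2\le2n^2+n-2$. Since $n(2n^2+n-1)<3n^3$, agent $2$ receives the jewel at $(K,3n^3,0,\dots,0)$. There we have $\sum_iu_i\le3n^3$. But \eqref{eq:prop} requires
\[
\sum_iu_i\ \ge\ \frac{K+3n^3}{n}-n\ >\ 3n^3,
\]
a contradiction. \qed

\begin{remark}
This example also shows that Theorem~\ref{thm:main} needs private scales. Restrict the agents to types $h\in[0,K]$, so that the value of a grain is public. The argument above still rules out mechanisms without money, but an auction now exists. Take an $\MMS$ (respectively, $\EFX$) partition for the highest reported type, and give the bundle with the jewel to an agent of that type. The other agents value their bundles as this type does and value the jewel no more, so the allocation is fair. Charge every agent $1$ per grain, and charge the winner of the jewel the second-highest type in addition. The utilities are those of a second-price auction, so the auction is DSIC.
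\end{remark}

\section{Proof of Theorem~\ref{thm:ef}}

We construct a partition $(A_1,\dots,A_n)$ and reserves $R_j\subseteq A_j$ such that
\begin{equation}\label{eq:goal}
|R_j|\le10d\quad\text{and}\quad w_k(A_j\setminus R_j)\le w_k(A_i)\qquad\text{for all } i,j\in[n],\ k\in[d].
\end{equation}
Taking nonnegative combinations over $k$ shows that every assignment of these bundles is $\EF(10d)$ for every profile. The auction can then assign them by a maximum-weight matching with VCG payments.

Goods on which all $w_k$ vanish can go anywhere, so we set them aside. For each $k$, add $8n$ dummy goods with $w_k$-value $\eta>0$ and all other values zero. Choose $\eta$ so that $8n\eta$ is less than every positive difference $w_k(S)-w_k(T)$ between sets of original goods. For rational inputs, clear denominators and take $\eta=1/(16n)$. If \eqref{eq:goal} holds with the dummies, then it still holds after they are deleted. Let $M$ be the resulting set of goods.

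We use a version of Beck--Fiala rounding~\cite{BeF} with several bins.

\begin{lemma}\label{lem:round}
Let each good $g$ have a vector $a(g)\in\R_{\ge0}^d$ with $\sum_ka_k(g)\le1$. Let $x_{jg}\ge0$ be a fractional assignment of goods to bins, with $\sum_jx_{jg}=1$. In polynomial time one can assign each good $g$ to one bin $j$ with $x_{jg}>0$ so that every load $\sum_gx_{jg}a_k(g)$ changes by at most $2$.
\end{lemma}

\begin{proof}
Call a variable \emph{floating} if it lies in $(0,1)$, and keep all other variables fixed. Suppose that $N>0$ variables are floating. A good with a floating variable has at least two, so there are at most $N/2$ such goods. Call a pair $(j,k)$ \emph{active} if the sum of $a_k(g)$ over the floating variables $x_{jg}$ exceeds $2$. These sums total at most $N$, so fewer than $N/2$ pairs are active.

Preserving the active loads and the equations $\sum_jx_{jg}=1$ therefore imposes fewer than $N$ equations on the floating variables. Move to a vertex of the polytope that they define in $[0,1]^N$. At least one more variable becomes integral. Repeat until all are integral. A load keeps its initial value while its pair is active. Afterwards it can change by at most $2$ in total.
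\end{proof}

Next we choose units for the $d$ functions. For $\lambda\in\R_{>0}^d$, define
\[
u_g=\sum_k\lambda_kw_k(g),\qquad
\sigma_k(g)=\frac{\lambda_kw_k(g)}{u_g},\qquad
\gamma_k=\sum_{g\in M}\varphi(u_g)\,\sigma_k(g),
\]
where $\varphi(u)=\min\{1,\max\{0,4(u-1)\}\}$. Thus $\sum_k\sigma_k(g)=1$, and $\varphi$ rises from $0$ at $u=1$ to $1$ at $u=5/4$. The number $\varphi(u_g)$ will be the fraction of $g$ placed in the reserves.

\begin{lemma}\label{lem:scale}
In polynomial time one can find $\lambda$ with $7n\le\gamma_k\le8n$ for all $k$.
\end{lemma}

\begin{proof}
Write $\lambda_k=e^{z_k}$ and $\psi(u)=\int_0^u\varphi(t)\,dt/t$, and consider
\[
\Phi(z)=\sum_{g\in M}\psi(u_g)-\frac{15n}2\sum_kz_k,
\qquad\text{for which}\qquad
\frac{\partial\Phi}{\partial z_k}=\gamma_k-\frac{15n}2.
\]
We have $\max\{0,\ln(4u/5)\}\le\psi(u)\le\max\{0,\ln u\}$. The dummies of coordinate $k$ therefore contribute at least $\frac{15n}2\bigl(z_k+\ln(4\eta/5)\bigr)$ to the first sum. Hence $\Phi\ge\frac{15}2nd\ln(4\eta/5)$ everywhere.

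As a function of $z_k$, the term $\varphi(u_g)\sigma_k(g)$ has derivative
\[
\varphi'(u_g)\,u_g\,\sigma_k(g)^2+\varphi(u_g)\,\sigma_k(g)(1-\sigma_k(g))\ \in\ [0,6]
\]
away from the two corners of $\varphi$. So $\gamma_k$ is $6|M|$-Lipschitz in $z_k$. Let $\delta=\ln\bigl(1+\frac1{12|M|}\bigr)$, which lies between $\frac1{24|M|}$ and $\frac1{12|M|}$.

Start at $z=0$. While some $\gamma_k$ lies outside $[7n,8n]$, move $z_k$ by $\delta$ in the direction in which $\Phi$ decreases. The derivative has magnitude more than $n/2\ge1$ at the start of the move, and at least $1/2$ throughout it. Each move thus lowers $\Phi$ by at least $1/(48|M|)$, so the process stops. For integer inputs, $\Phi(0)$ and the lower bound on $\Phi$ have magnitude polynomial in the input length. The number of moves is then polynomial, and each $\lambda_k$ remains a rational number of polynomial size.
\end{proof}

We now construct the partition. Apply Lemma~\ref{lem:round} to the vectors $\sigma(g)$ and bins $0,1,\dots,n$, starting from $x_{0g}=1-\varphi(u_g)$ and $x_{jg}=\varphi(u_g)/n$ for $j\in[n]$. Let $R_0,R_1,\dots,R_n$ be the resulting sets. For $j\in[n]$ the initial loads are $\gamma_k/n\in[7,8]$, so
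\[
5\ \le\ \sum_{g\in R_j}\sigma_k(g)\ \le\ 10\qquad\text{for all } k.
\]
Summing the upper bound over $k$ gives $|R_j|\le10d$. Every $g\in R_j$ has $\varphi(u_g)>0$, and hence $u_g>1$. The lower bound therefore gives
\begin{equation}\label{eq:reserve}
\lambda_kw_k(R_j)=\sum_{g\in R_j}u_g\sigma_k(g)\ \ge\ 5\qquad\text{for all } j\in[n],\ k\in[d].
\end{equation}

Every $g\in R_0$ has $\varphi(u_g)<1$, and hence $u_g<5/4$. So we can apply Lemma~\ref{lem:round} to $R_0$, with vectors $a_k(g)=\frac45\lambda_kw_k(g)$ and the uniform assignment to $n$ bins. This partitions $R_0$ into sets $B_1,\dots,B_n$ whose loads differ by at most $4$ in each coordinate. Together with \eqref{eq:reserve}, this gives
\[
\lambda_kw_k(B_j)\ \le\ \lambda_kw_k(B_i)+5\ \le\ \lambda_kw_k(B_i\cup R_i).
\]
The bundles $A_j=B_j\cup R_j$ satisfy \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:mms}}

The agents choose in a fixed order. Suppose that $r$ agents and a set $G$ of goods remain. If $r=1$, the last agent receives $G$. Otherwise the mechanism proceeds as follows.

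\begin{enumerate}
\item Form $r-1$ disjoint \emph{layers} from $G$. To form a layer, for $k=1,\dots,d$ in turn add a good of largest $w_k$-value among those not yet in a layer, if any remain. Let $\Lambda$ be the set of goods of $G$ that lie in no layer.
\item Compute a vertex $x$ of the polytope
\[
\Bigl\{x\in[0,1]^\Lambda:\ \sum_{g\in\Lambda}x_gw_k(g)=\frac{w_k(\Lambda)}r\ \text{ for all } k\Bigr\},
\]
and let $B=\{g\in\Lambda:x_g=1\}$.
\item The next agent receives her most valuable option among $B$ and the single goods of $G$. Remove it from $G$.
\end{enumerate}

The polytope contains the point with all coordinates $1/r$, and a vertex has at most $d$ fractional coordinates. An agent's options depend only on the earlier choices, so the mechanism is DSIC. It is complete and runs in polynomial time.

Fix any valuation $v$ of the environment and write $\mu=\mu(v)$. As with the truncated proportional share~\cite{BEF}, we cap the values of single goods, setting $\bar v(S)=\sum_{g\in S}\min\{v(g),\mu\}$. Note that $v(S)\ge\mu$ implies $\bar v(S)\ge\mu$.

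\begin{lemma}\label{lem:inv}
Whatever the agents choose, $\bar v(G)\ge r\mu$ when $r$ agents remain.
\end{lemma}

\begin{proof}
For $r=n$, sum over the bundles of a maximin partition. Now suppose that the claim holds for some $r\ge2$. Removing a single good lowers $\bar v(G)$ by at most $\mu$, so it remains to consider the removal of $B$.

\emph{Case 1: some $g\in\Lambda$ has $v(g)\ge\mu$.} By construction, every layer $T$ has $w_k(T)\ge w_k(g)$ for all $k$. Hence $v(T)\ge\mu$, and so $\bar v(T)\ge\mu$. The $r-1$ layers are disjoint from $B$, which gives $\bar v(G\setminus B)\ge(r-1)\mu$.

\emph{Case 2: every $g\in\Lambda$ has $v(g)<\mu$.} Then $\bar v=v$ on subsets of $\Lambda$, and
\[
\bar v(B)\ \le\ \sum_{g\in\Lambda}x_gv(g)\ =\ \frac{v(\Lambda)}r\ \le\ \frac{\bar v(G)}r.
\]
Therefore $\bar v(G\setminus B)\ge(1-1/r)\,\bar v(G)\ge(r-1)\mu$.
\end{proof}

By the lemma, the last agent receives her full maximin share. Consider any other agent, with valuation $v$, and let $y$ be the value of her choice. Then $v(B)\le y$, and $v(g)\le y$ for all $g\in G$. The layers contain at most $(r-1)d$ goods, and
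\[
v(\Lambda)=r\sum_{g\in\Lambda}x_gv(g)\ \le\ r\,(v(B)+dy)\ \le\ r(d+1)y.
\]
Thus $r\mu\le v(G)\le(r-1)dy+r(d+1)y\le r(2d+1)y$, so $y\ge\mu/(2d+1)$. \qed

\section{Conclusion and Future Work}

When scales are private, auctions and mechanisms without money can meet exactly the same scale-free requirements. The equivalence can be used in both directions. To rule out a fair auction, one may ignore payments. To prove that a fair mechanism without money exists, one may use arbitrary payments in the construction.

Several questions remain. Theorem~\ref{thm:main} does not preserve running time, so payments might still make exact fairness easier to compute. We do not know whether the loss of order $n/\log H$ in Theorem~\ref{thm:box} is optimal. For three or more agents, the best dependence on $d$ in Theorems~\ref{thm:ef} and~\ref{thm:mms} is not determined here. Finally, it would be interesting to know whether the constant-factor welfare guarantees of~\cite{BGJKN} can be combined with approximate fairness for every fixed $d$.

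\appendix

\section{Two-Agent Supplements}\label{app:two}

We prove Corollary~\ref{cor:two}. All three requirements are scale-free, so by Theorem~\ref{thm:main} it suffices to consider mechanisms without money.

\subsection{Maximin Shares}

For two additive agents and $m\ge2$ goods, the optimal factor of a deterministic truthful mechanism without money that allocates all goods is $1/\lfloor m/2\rfloor$ \cite[Application~4.7]{ABCM}. This gives (ii).

For (iii), \cite[Theorem~3]{BFM} gives a two-agent mechanism without money that is truthful in expectation and $\frac23$-$\MMS$ ex post. By \cite[Theorem~2 and Corollary~3]{BF}, no such mechanism has a larger factor, even with four goods. Adding goods of value zero extends this to all $m\ge4$.

\subsection{Envy-Freeness up to $c$ Goods}

Suppose first that $m\le4c$. Add worthless goods until there are $4c$, and divide them into $2c$ fixed pairs. Let each agent choose one good from each of $c$ pairs, with the other good of the pair going to her opponent. This is truthful, and any envy disappears once the $c$ goods chosen by the opponent are removed.

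For the converse we use the following consequence of \cite[Definition~3.3 and Theorem~3.6]{ABCM}. Consider a deterministic truthful mechanism without money that allocates all goods to two agents with positive additive valuations. Then there are a partition $(N_1,N_2,E_1,E_2)$ of $[m]$ and nonempty families $\mathcal O_i$ of subsets of $N_i$ with two properties.
\begin{itemize}
\item From $N_i$, agent $i$ receives a member of $\mathcal O_i$ that she values most, and her opponent receives the rest.
\item Agent $i$ receives $E_i$, except that certain nonempty subsets of $E_1$ may be exchanged for nonempty subsets of $E_2$. No exchange that strictly hurts either agent takes place.
\end{itemize}

Suppose that the mechanism is $\EF c$. Let $S_i$ be a largest member of $\mathcal O_i$, and put $s_i=|S_i|$ and $C_i=S_i\cup E_i$. For $T\subseteq[m]$, let $v^T$ give value $1$ to each good in $T$ and $1/(2m)$ to every other good. If agent $i$ reports $v^{C_i}$, she receives all of $C_i$ whatever her opponent reports. Indeed, $S_i$ is her unique best member of $\mathcal O_i$, and every exchange would hurt her.

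When both agents report $v^{C_i}$, the opponent of $i$ has value at most $1/2$. So $\EF c$ implies $s_i\le|C_i|\le c$.

Now let agent $1$ report $v^{N_1\cup C_2}$ and agent $2$ report $v^{C_2}$. Of the goods that agent $1$ values at $1$, she receives at most $s_1$, and agent $2$ receives at least $|N_1|-s_1+|C_2|$. By $\EF c$ and integrality,
\[
|N_1|-s_1+|C_2|-c\ \le\ s_1.
\]
Add the symmetric inequality and use $|C_i|=s_i+|E_i|$. The result is $m\le2c+s_1+s_2\le4c$, which proves (i). \qed

\end{document}
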